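# A Sharp Threshold for Reconstructing a Random Circular Order from Inaccurate Adjacency Information and a Reference Sequence

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $n$ items placed around a circle in a hidden order. Each item reports its own coordinate in $\mathbb R^d$ and that of the next item, with errors of scale $\sigma$. Kao and Sanghi, motivated by NMR resonance assignment, modeled the recovery of such an order as a bottleneck traveling salesman problem. In that application the sequence of item types along the order is also known. We determine how many items can be ordered from these data when the items are independent samples from a known law, $d$ is fixed, no report is missing, and mild density and moment conditions hold.

There is a critical length $n_*=\Theta(\sigma^{-d})$, at which the entropy per item of the matching between reports reaches the mutual information between type and coordinate. As $\sigma\to0$, all but $o(n)$ items can be placed correctly if $n\le(1-\varepsilon)n_*$, and only $o(n)$ can if $n\ge(1+\varepsilon)n_*$. A randomized polynomial time algorithm succeeds below a smaller critical length $n_{\rm loc}=\Theta(\sigma^{-d})$. It fills each position using $O(\log n)$ nearby letters of the sequence. Above $n_{\rm loc}$, every estimator that uses only the letters within distance $o(n)$ errs on a constant fraction of the positions.

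## 1 Introduction

Consider $n$ items in an unknown circular order. Item $i$ reports a measurement $\alpha_i$ of its own coordinate and a measurement $\beta_i$ of the coordinate of its successor. For real coordinates, the algorithm of Gilmore and Gomory [6] finds the order with the least total discrepancy between consecutive reports. Minimizing the largest discrepancy is NP-hard [16]. Kao and Sanghi [8] gave a 3-approximation for it and proposed it as a model for interpreting nuclear magnetic resonance (NMR) spectra.

A tour of small cost need not be the true order. This paper asks when the true order can be recovered. We use one more input that the NMR application supplies: each item has a hidden type, correlated with its coordinate, and the sequence of types along the order is known.

Fix a finite alphabet $\Sigma$, a dimension $d$, and the law of a random pair $(s,x)\in\Sigma\times\mathbb R^d$. Fix also the laws of two error vectors $\xi,\zeta\in\mathbb R^d$, independent of each other and of $(s,x)$. We assume throughout that:

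- $x$ and $\zeta$ have bounded densities;
- $\mathbb E|x|$, $\mathbb E|\xi|^d$ and $\mathbb E|\zeta|^d$ are finite, where $\xi=0$ is allowed;
- the mutual information $I=I(s;x)$ is positive.

For $\sigma>0$, let $X_j=(\alpha_j,b_j,s_j)$, $j=1,2,\ldots$, be independent copies of $(x+\sigma\xi,\ x+\sigma\zeta,\ s)$. Let $\tau:\mathbb Z_n\to[n]$ be an independent uniform bijection, so that item $\tau(t)$ occupies position $t$. The *successor permutation* $\pi$ is given by $\pi(\tau(t))=\tau(t+1)$.

**Problem 1** (Reference-Guided Ordering).

INPUT: *The pairs $(\alpha_i,\beta_i)$ for $i\in[n]$, where $\beta_i=b_{\pi(i)}$, and the reference sequence $r_t=s_{\tau(t)}$ for $t\in\mathbb Z_n$.*

OUTPUT: *A map $\hat\tau:\mathbb Z_n\to[n]$. Its accuracy is the expected fraction of positions $t$ with $\hat\tau(t)=\tau(t)$.*

An estimator has *radius* $L$ if $\hat\tau(t)$ depends on the reference only through $r_{t-L},\ldots,r_{t+L}$. It may use all the pairs and any amount of time.

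Let $q$ be the joint density of $(\alpha_1,b_1)$. For a finite set $V$ of indices, put

$$F(V)=\log\frac{\operatorname{per}\big(q(\alpha_k,b_j)\big)_{j,k\in V}}{\prod_{j\in V}q(\alpha_j,b_j)},\qquad H_m=\mathbb E\,F([m]),\qquad h_m=\frac{H_m}{m},\qquad \eta_m=H_m-H_{m-1}.$$

Suppose that $b_1,\ldots,b_m$ are shuffled and must be matched back to $\alpha_1,\ldots,\alpha_m$. Then $h_m$ is the conditional entropy of the whole matching per item, and $\eta_m$ is the conditional entropy of a single link. Define

$$n_*=\min\{m:h_m\ge I\},\qquad n_{\rm loc}=\min\{m:\eta_m\ge I\}.$$

**Results** Without the reference, recovering the links is a geometric planted matching problem. For Gaussian points and errors in fixed dimension, almost all links of such a matching can be recovered exactly when $n\sigma^d\to0$ [9, 17]; see [14] for other laws. We show that the reference permits recovery when $n\sigma^d$ is of constant order, and we locate the limit. For every fixed $\varepsilon>0$, as $\sigma\to0$ and $n\to\infty$:

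1. If $n\le(1-\varepsilon)n_*$, accuracy $1-o(1)$ is achievable. If $n\ge(1+\varepsilon)n_*$, every estimator has accuracy $o(1)$ (Theorem 1).
2. If $n\ge(1+\varepsilon)n_{\rm loc}$, every estimator of radius $o(n)$ has accuracy bounded away from 1 (Theorem 2).
3. If $n\le(1-\varepsilon)n_{\rm loc}$, a randomized algorithm of radius $O(\log n)$ has accuracy $1-o(1)$. It runs in polynomial time when arithmetic, evaluating $q$ and sampling from $q$ have unit cost (Theorems 3 and 4).
4. Both lengths are $\Theta(\sigma^{-d})$, and $n_*/n_{\rm loc}$ is bounded away from 1. Also $h_m\le\eta_m\le h_m+1$, so the two criteria differ by at most one nat per item (Lemmas 1 and 2).

We do not prove that general polynomial time algorithms fail between $n_{\rm loc}$ and $n_*$.

The criterion $h_n<I$ is what Slepian–Wolf coding [15] would predict if the reference were a random hash of the order. It is not such a hash. Competing orders share long stretches, and the same coordinates govern both links and types. We handle this dependence by comparing the true order with a second sample from the posterior. The permutation that changes the links is the commutator of $\pi$ with the permutation that changes the positions. Counting the solutions of this commutator equation separates the entropy of the links from the information in the types.

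Comparing posterior samples is a standard device for planted problems; see [13], which also discusses earlier all-or-nothing transitions. The relation between $h_m$ and $\eta_m$ parallels the area theorem of iterative decoding [11].

**Paper Layout** Section 2 covers applications, related work and an explicit example. Section 3 sets up the entropy estimates. Section 4 proves the threshold at $n_*$. Section 5 gives the lower bound for estimators of small radius, and Section 6 gives the algorithm that meets it.

## 2 Applications

In NMR backbone assignment, an item is a group of spectral peaks, its coordinate is a vector of chemical shifts, and its type is an amino acid. The reference is the sequence of the protein. Thus $n_*$ is the greatest length that can be assigned at precision $\sigma$, in an idealized experiment with independent residues and no missing or spurious peaks. As in [8], we use a circular order.

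Programs such as PACES [4] enumerate fragments of linked peaks and map them to the sequence. Our algorithm follows this plan, with link weights that reach the threshold $n_{\rm loc}$. Bailey-Kellogg, Chainraj and Pandurangan [2] gave sufficient conditions for efficient assignment in a random graph model. We know of no earlier sharp threshold for this problem.

Problem 1 contains the Gilmore–Gomory problems as likelihood computations. Let $d=1$ and $\xi=0$, and discard the reference. If $\zeta$ has a two-sided exponential law, the most likely circular order is an optimal tour in the sense of [6]. If $\zeta$ is uniform on $[-1,1]$, the orders of positive likelihood are the tours of bottleneck cost at most $\sigma$ in the sense of [8].

Related thresholds are known for hidden Hamiltonian cycles with independent edge weights [1], for reference-based shotgun sequencing [12], and for geometric matchings in high dimension [18].

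For one-sided errors, both critical lengths have simple formulas.

**Proposition 1.** *Let $d=1$ and $\xi=0$, let $\zeta$ be exponential with mean 1, and let $p$ be the density of $x$. Given $x$, let $N$ be Poisson with mean $\lambda p(x)$. Then $\sigma n_*$ and $\sigma n_{\rm loc}$ converge, respectively, to the solutions $\lambda$ of*

$$\mathbb E\log(1+N)=I\qquad\text{and}\qquad \mathbb E\big[(1+N)\log(1+N)-N\log N\big]=I .$$

*Proof.* All matchings of positive weight have the same weight. Matching the $b_j$ in increasing order shows that their number is $\prod_j(1+N_j)$, where $N_j=|\{k:\alpha_k<b_j<b_k\}|$. Given $b_j$, the variable $N_j$ is binomial with parameters $m-1$ and $\sigma p_\sigma(b_j)$, where $p_\sigma$ is the density of $b_1$. These densities are uniformly bounded and converge to $p$ in $L^1$. Hence $h_m\to h(\lambda):=\mathbb E\log(1+N)$ when $m\sigma\to\lambda$.

Since $\eta_m$ is nondecreasing (Lemma 1), it converges to $(\lambda h(\lambda))'$, which is the second expectation. Both limits increase continuously and strictly from $0$ to $\infty$. □

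For example, let $x$ be uniform on $[0,1]$ and let the type say which of 20 equal subintervals contains it. Then $n_*\approx19.5/\sigma$ and $n_{\rm loc}\approx7.4/\sigma$.

## 3 Preliminaries

### 3.1 Notations

Logarithms are natural. Unless stated otherwise, $m$ and $n$ are $O(\sigma^{-d})$. Constants may depend on this bound, on $\varepsilon$, and on the fixed laws. We write $X=(X_1,\ldots,X_n)$ and $Y=((\alpha_i,\beta_i))_{i\in[n]}$.

If $U$ is discrete and $w(\cdot\mid Z)$ has total mass at most 1, then $H(U\mid Z)\le\mathbb E[-\log w(U\mid Z)]$. We then say that $U$ is *described*, given $Z$, at this cost. A random subset of $[n]$ with expected size $cn$ has entropy at most $nH_{\rm bin}(c)$, where $H_{\rm bin}$ is the binary entropy function.

We use the following published results.

- *Efron–Stein inequality* [3]. If $f$ is a function of independent variables and $f_j$ does not depend on the $j$th, then $\operatorname{Var}f\le\sum_j\mathbb E(f-f_j)^2$.
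- *Marton's inequality* [3, 10]. A law $\nu$ on $n$ coordinates can be coupled with a product law $\nu_0$ so that the expected number of differing coordinates is at most $\sqrt{n\,\mathrm{KL}(\nu\|\nu_0)/2}$.
- *The van der Waerden bound* of Egorychev and Falikman [5]. A doubly stochastic $m\times m$ matrix has permanent at least $m!/m^m\ge e^{-m}$.
- *Approximation of the permanent* [7]. The permanent of a nonnegative $m\times m$ matrix can be approximated to relative error $\rho$, with failure probability $\rho$, in $\mathrm{poly}(m,1/\rho)$ arithmetic operations.

### 3.2 Concepts

**Matching Law** The *matching law* on $V$ gives a bijection $\phi:V\to V$ probability proportional to $\prod_{j\in V}q(\alpha_{\phi(j)},b_j)$. By Bayes' rule, it is the conditional law of the pairing given the two unordered sets of values. The true pairing has probability $e^{-F(V)}$. Let $M^V_{jk}$ be the probability that $b_j$ is matched to $\alpha_k$. The matrix $M^V$ is doubly stochastic, and

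$$F(V)-F(V\setminus\{j\})=-\log M^V_{jj}\ge0. \tag{1}$$

In particular, $F$ is monotone and $\eta_m=\mathbb E[-\log M^{[m]}_{11}]$.

**Rank** Sort $\alpha_1,\ldots,\alpha_m$ by distance from $b_j$, and let $R_j$ be the rank of $\alpha_j$. Since $\alpha_1$ has bounded density and $\mathbb E|\xi-\zeta|^d<\infty$, we have $\mathbb ER_j\le1+O(m\sigma^d)$. We describe a rank $R$ with weight $1/(R(R+1))$. By Cauchy–Schwarz, for any random set $\Delta\subseteq[m]$, the ranks in $\Delta$ cost

$$\mathbb E\sum_{j\in\Delta}\log\big(R_j(R_j+1)\big)=O\big(\sqrt{m\,\mathbb E|\Delta|}\big). \tag{2}$$

**Labels** Fix $\delta>0$. Choose a finite partition of $\mathbb R^d$ into cells with null boundaries and positive probability, such that the cell $Q(x)$ containing $x$ satisfies $I(s;Q(x))>I-\delta$. The *label* of item $j$ is $a_j=Q(\alpha_j)$. Let $\mu$ be the law of $Q(x)$. We may assume that every letter of $\Sigma$ has positive probability.

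Mix the law of $(s,Q(x))$ with a sufficiently small amount of the product of its marginals. Let $\Lambda$ be the density of the mixture with respect to that product. Then $\Lambda$ is positive and does not depend on $\sigma$. For every letter $v$, every label $a$, and all small $\sigma$,

$$\sum_{a'}\mu(a')\Lambda(v,a')=1,\qquad \mathbb E\,\Lambda(s,a)=1,\qquad \mathbb E\log\Lambda(s_1,a_1)\ge I-\delta. \tag{3}$$

The last inequality holds because $Q(x+\sigma\xi)=Q(x)$ with probability $1-o(1)$. For the same reason, the empirical law of $a_1,\ldots,a_n$ converges to $\mu$ in probability.

### 3.3 Lemmas

**Lemma 1.** *Let $u=-\log M^{[m]}_{11}$.*

1. *$\mathbb Eu^2=O(1)$ and $\operatorname{Var}F([m])=O(m)$.*
2. *The sequences $\eta_m$ and $h_m$ are nondecreasing. For some constant $c>0$ and all $1\le k\le m$, we have $\eta_m-\eta_k\ge c(1-k/m)\eta_m^2$.*
3. *$h_m\le\eta_m\le h_m+1$.*

*Proof.* Write $M=M^{[m]}$.

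Statement 1: The first row of $M$ is the conditional law of the partner of $b_1$, and the rank weights sum to at most 1. Hence $\mathbb E[e^u/(R_1(R_1+1))]\le1$. Hölder's inequality gives $\mathbb Ee^{u/3}\le(\mathbb ER_1+1)^{2/3}=O(1)$. The variance bound follows from (1) and Efron–Stein.

Statement 2: Let $V$ be a uniform $k$-subset of $[m]$ containing 1, and reveal the true pairs outside $V$. The partner of $b_1$ now has conditional entropy $\eta_k$. Describe it using the first row of $M$, restricted to $V$ and normalized. Since $\log y\le y-1$,

$$\eta_k\le\eta_m+\mathbb E\log\sum_{l\in V}M_{1l}\le\eta_m-(1-k/m)\,\mathbb E(1-e^{-u}).$$

This proves that $\eta_m$, and hence its running average $h_m$, is nondecreasing for all $m$. Also $u\le(1+u)(1-e^{-u})$, so Cauchy–Schwarz gives $\eta_m^2\le\mathbb E(1-e^{-u})\cdot\mathbb E(u+u^2)$. Now use Statement 1.

Statement 3: The first inequality follows from monotonicity. For the second, let $A_{jk}=q(\alpha_k,b_j)$, and set to zero the entries that lie in no matching of positive weight. Matrix scaling gives $A_{jk}=y_jS_{jk}z_k$ with $S$ doubly stochastic. The entropy of the matching law is

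$$\log\operatorname{per}A-\sum M_{jk}\log A_{jk}=\log\operatorname{per}S-\sum M_{jk}\log S_{jk}\ge-m-\sum M_{jk}\log M_{jk}.$$

Taking expectations gives $H_m\ge m\eta_m-m$. □

**Lemma 2.** *Both $n_*$ and $n_{\rm loc}$ are $\Theta(\sigma^{-d})$, and $\liminf n_*/n_{\rm loc}>1$. Let $(g,N)$ be either $(h,n_*)$ or $(\eta,n_{\rm loc})$. For each $\varepsilon>0$ there is $\delta_0>0$ such that, for small $\sigma$,*

$$n\le(1-\varepsilon)N\ \Rightarrow\ g_n\le I-\delta_0,\qquad n\ge(1+\varepsilon)N\ \Rightarrow\ g_n\ge I+\delta_0 .$$

*Proof.* We have $\eta_m\le H(R_1)$, and $H(R_1)\to0$ as $\mathbb ER_1\to1$. Hence $n_*\ge n_{\rm loc}=\Omega(\sigma^{-d})$.

Conversely, let $\rho$ be a uniform permutation and put $\beta_i=b_{\rho(i)}$. Then $\beta$ is independent of $\rho$, so

$$\log m!-H_m=I(\rho;\beta\mid\alpha)\le I(\rho,\alpha;\beta)=m\,I(\alpha_1;b_1).$$

Moreover $I(\alpha_1;b_1)\le I(x;x+\sigma\zeta)\le d\log(1/\sigma)+O(1)$, because $x+\sigma\zeta$ has bounded mean norm and $\zeta$ has bounded density. So $h_m\ge\log(m\sigma^d)-O(1)$ for all $m$, and $n_*=O(\sigma^{-d})$.

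Averaging Lemma 1(2) gives, for a constant $c'>0$,

$$\eta_k\ge h_k+c'h_k^2. \tag{4}$$

Since $h_m-h_k\ge(1-k/m)(\eta_k-h_k)$, both choices of $g$ satisfy $g_m-g_k\ge c''(1-k/m)g_k^2$ for a constant $c''>0$. The two implications follow by taking $(k,m)=(n,N-1)$ and $(k,m)=(N,\lceil(1+\varepsilon)N\rceil)$.

Finally, let $k=n_{\rm loc}-1$. By (4), $h_k$ is below $I$ by a constant. Since $h_m\le h_k+O(1-k/m)$, the ratio $n_*/n_{\rm loc}$ stays away from 1. □

**Lemma 3.** *$H(\tau\mid Y)\ge H_n$, and $I(\tau;r_J\mid Y)\le|J|\,I$ for every $J\subseteq\mathbb Z_n$.*

*Proof.* Let $\mathbb P_0$ be the law of $(Y,\pi)$ when $\pi$ is a uniform permutation. The true law is $\mathbb P_0$ conditioned on $\pi$ being an $n$-cycle, an event of probability $1/n$. Let $p(Y)$ be the $\mathbb P_0$-probability of this event given $Y$. The true $\pi$ has posterior probability $e^{-F([n])}/p(Y)$, and it leaves $n$ equally likely values of $\tau$. Thus

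$$H(\tau\mid Y)=H_n+\mathbb E\log(np(Y)).$$

The last term is the relative entropy between the two laws of $Y$, so it is nonnegative.

For the second claim, $H(r_J\mid Y)\le|J|H(s_1)$ and $H(r_J\mid Y,\tau)=|J|H(s_1\mid\alpha_1,b_1)$. Data processing gives $I(s_1;\alpha_1,b_1)\le I$. □

## 4 The Threshold for Reconstruction

Let $D$ be either $(Y,r)$ or $(Y,r,\tau(0))$. The argument covers both choices. Given $D$, let $\tau'$ be a sample from the law of $\tau$, conditionally independent of $\tau$, and let $\pi'$ be its successor permutation.

The pair $(D,\tau)$ determines $X$. Let $X'$ be determined in the same way by $(D,\tau')$. Then $(X',\tau')$ has the same law as $(X,\tau)$. Define

$$\Theta=\tau'\tau^{-1},\qquad \phi=\pi'\pi^{-1}.$$

Thus $\Theta$ changes the positions and $\phi$ changes the links. From the definitions,

$$\alpha'_j=\alpha_j,\qquad b'_{\phi(j)}=b_j,\qquad s'_{\Theta(j)}=s_j. \tag{5}$$

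Since $\pi'=\Theta\pi\Theta^{-1}$, we have $\phi=\Theta\pi\Theta^{-1}\pi^{-1}$. Equivalently,

$$\pi\Theta\pi^{-1}=\Psi,\qquad\text{where }\Psi:=\phi^{-1}\Theta. \tag{6}$$

Let $Z(\Theta)$ be the number of permutations that commute with $\Theta$. Given $\Theta$ and $\phi$, equation (6) has at most $Z(\Theta)$ solutions $\pi$. So there are at most $nZ(\Theta)$ possible pairs $(\tau,\tau')$. Also

$$H(\tau\mid D)=H(\tau'\mid D,\tau)=H(\tau'\mid X,\tau)=H(\tau,\tau'\mid X)-\log n!.$$

The chain rule now gives

$$H(\tau\mid D)\le H(\phi\mid X,\Theta)+\Big(H(\Theta\mid X)+\mathbb E\log Z(\Theta)-\log n!\Big)+\log n. \tag{7}$$

Lemma 6 bounds the first term using the links, and Lemma 7 bounds the bracket using the types. Both need control of the short cycles of $\Theta$.

Fix an integer $K\ge2$. A cycle of $\Theta$ is *disturbed* if it has length at most $K$ and contains a point moved by $\phi$. Let $z$ be the number of disturbed cycles.

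**Lemma 4.** *There is a constant $C_K$ such that, for each $\phi$ and $z$, at most $C_K^{\,n}\,n^{\,n-z/3}$ pairs $(\tau,\tau')$ have these values of $\phi$ and $z$.*

*Proof.* By (6), $\Theta$ and $\Psi$ have the same number $y$ of cycles. Form a bipartite multigraph whose nodes are the cycles of $\Theta$ and the cycles of $\Psi$. Each $j\in[n]$ is an edge joining the two cycles that contain it. The edge set of a component is invariant under $\Theta$ and $\Psi$, and hence under $\phi$.

Let the number of components be $y-e$. Call a component *special* if it has just two nodes and its $\Theta$-cycle is disturbed. Let $g$ be the number of special components.

If a component has $u$ cycles of $\Theta$ and $v$ cycles of $\Psi$, with $u+v\ge3$, then $u\le2(u-1)+(v-1)$. Over all components, $u-1$ and $v-1$ each sum to $e$. Hence

$$z\le3e+g.$$

Given $\phi$, we encode $(\tau,\tau')$ with $O_K(n)$ bits and a list of elements of $[n]$, called *pointers*. Some of the bits flag the role of each index. Note that knowing $\Theta(j)$ is equivalent to knowing $\Psi(j)$.

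*Case 1: a component that is not special.* Choose a rooted spanning tree. For each edge $j$ outside the tree, write $\Theta(j)$ as a pointer. For each tree edge, record whether its child node is a cycle of $\Theta$ or of $\Psi$, and the length of that cycle in unary. These lengths sum to at most $2n$ over all components.

To decode, suppose that the child of tree edge $j$ is a $\Theta$-cycle of length $l$. Once the known values contain a $\Theta$-path $j_1\to\cdots\to j_l=j$, we learn that $\Theta(j)=j_1$. The same rule applies to $\Psi$. An undetermined tree edge of greatest depth always satisfies this condition, so decoding finishes. The number of pointers is the number of edges, minus the number of nodes, plus one.

*Case 2: a special component with $k\le K$ edges.* Its edge set is a union of at most $k-1$ cycles of $\phi$. Flag one point in each of these cycles, declare one flagged point the leader, and give each other flagged point a pointer to the leader. This identifies the edge set, and $O_K(1)$ bits give $\Theta$ on it. We use at most $k-2$ pointers, one fewer than the count of Case 1.

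Altogether $\Theta$ takes at most $n-2y+(y-e)-g$ pointers. Since $\pi\Theta=\Psi\pi$, the permutation $\pi$ is determined by its value at the least point of each cycle of $\Theta$. This takes $y$ pointers. One more gives $\tau(0)$, and then $\tau$ and $\tau'=\Theta\tau$ are known. The total is at most $n+1-e-g\le n+1-z/3$. □

Let $k_j$ be the length of the cycle of $\Theta$ through $j$, and put $\kappa_j=\min\{k_j,K+1\}$.

**Lemma 5.** *For fixed $K$, we have $\mathbb Ez=o(n)$ and $I(\kappa;X')=o(n)$.*

*Proof.* By (5), $\phi$ can be described given $X$ by listing, for each $j$, the rank $R'_{\phi(j)}$ computed in $X'$. So $H(\phi\mid X)=O(n)$ by (2). Lemma 4 gives

$$\log n!=H(\tau\mid X)\le H(\phi\mid X)+H(\tau,\tau'\mid\phi)\le\Big(n-\frac{\mathbb Ez}{3}\Big)\log n+O_K(n).$$

Hence $\mathbb Ez=O_K(n/\log n)$.

Let $C$ be an undisturbed cycle of $\Theta$ of length at most $K$. Then $C$ is also a cycle of $\Psi$. By (6), $\pi^{-1}(C)$ is a cycle of $\Theta$ of the same length.

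Consider the circular word $w_t=\kappa_{\tau(t)}$. We have just shown that if $w_t\le K$ and $w_{t-1}\ne w_t$, then $\tau(t)$ lies in a disturbed cycle. There are at most $Kz$ such $t$. Runs of the letter $K+1$ are separated by runs of other letters, so $w$ changes letter at most $2Kz$ times. Therefore $H(w)=o(n)$.

Since $\kappa$ is invariant under $\Theta$, we also have $w_t=\kappa_{\tau'(t)}$. As $X'$ is independent of $\tau'$,

$$I(\kappa;X')\le I(w,\tau';X')=I(w;X'\mid\tau')\le H(w)=o(n).\qquad\square$$

Put $V=\{j:k_j>K\}$ and $W=\{j:2\le k_j\le K\}$. The orders $\tau$ and $\tau'$ differ in exactly $|V|+|W|$ positions.

**Lemma 6.** *For fixed $K$, we have $H(\phi\mid X,\Theta)\le h_n\,\mathbb E|V|+o(n)$.*

*Proof.* Apply Marton's inequality to the law of $X'$ given each value of $V$. This yields an array $\tilde X$, independent of $V$ and distributed as $X$, with

$$\mathbb E\,|\{j:\tilde X_j\ne X'_j\}|\le\sqrt{n\,I(V;X')/2}=o(n).$$

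Let $\Delta$ consist of these indices and the points of the disturbed cycles. By Lemma 5, $\mathbb E|\Delta|=o(n)$.

We describe $\phi$ given $X$ and $V$. First describe $\Delta$ and $\phi^{-1}(\Delta)$, at cost $o(n)$. Next describe the bijection between them by ranks, at cost $o(n)$ by (2). Every point outside $V\cup\Delta$ is fixed by $\phi$. So the set $\phi^{-1}(V\setminus\Delta)$ is now known, and it remains to describe its bijection onto $V\setminus\Delta$.

Use weights proportional to $\prod_j q(\alpha_{\phi(j)},b_j)$. Let $F'$ and $\tilde F$ denote $F$ computed in $X'$ and $\tilde X$. By (5) and the monotonicity of $F$, the cost is

$$\mathbb EF'(V\setminus\Delta)=\mathbb E\tilde F(V\setminus\Delta)\le\mathbb E\tilde F(V)=\mathbb EH_{|V|}\le h_n\,\mathbb E|V|.\qquad\square$$

**Lemma 7.** *For every $\delta\in(0,I)$ there is a $K$ such that*

$$H(\Theta\mid X)+\mathbb E\log Z(\Theta)-\log n!\le-I\,\mathbb E|V|-\frac I2\,\mathbb E|W|+2\delta n+o(n).$$

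*Proof.* Choose labels and $\Lambda$ satisfying (3). For each cycle type, fix a permutation $\Theta_0$ of that type whose cycles have the form $(i,i+1,\ldots,i+l-1)$. There are $e^{O(\sqrt n)}$ cycle types. Let $\omega$ be uniform among the $Z(\Theta)$ bijections with $\Theta=\omega\Theta_0\omega^{-1}$. Then

$$H(\Theta\mid X)+\mathbb E\log Z(\Theta)=H(\Theta_0,\omega\mid X)\le H(\omega\mid X,\Theta_0)+O(\sqrt n).$$

We describe $\omega$ by the following random procedure, which generates $\omega(1),\omega(2),\ldots$ in turn. If $i$ begins a cycle of $\Theta_0$, draw a label from $\mu$. Otherwise draw it from $\mu(\cdot)\Lambda(s_{\omega(i-1)},\cdot)$, which is a probability law by (3). Let $\omega(i)$ be a uniform unused item with that label, and abort if there is none.

Let $n_a$ be the number of items with label $a$. Call $j$ *initial* if $\omega^{-1}(j)$ begins a cycle. By (5), the procedure generates the actual $\omega$ with probability

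$$\frac{\prod_j\mu(a_j)}{\prod_a n_a!}\cdot\prod_{j\text{ not initial}}\Lambda(s'_j,a_j).$$

Let $\hat\mu$ be the empirical law of the labels. By Stirling's formula, the first factor costs

$$\log n!+n\,\mathbb E\,\mathrm{KL}(\hat\mu\|\mu)+O(\log n)=\log n!+o(n).$$

Given $X,\tau,\tau'$, item $j$ is initial with probability $1/k_j$. Since $\log\Lambda$ is bounded, the second factor costs

$$-\sum_j\mathbb E\Big[\Big(1-\frac1{\kappa_j}\Big)\log\Lambda(s'_j,a_j)\Big]+O_\delta(n/K).$$

The $X'_j$ are independent, so $\sum_jI(\kappa_j;X'_j)\le I(\kappa;X')=o(n)$. By Pinsker's inequality and Cauchy–Schwarz, replacing each expectation by the product of the two expectations changes the sum by $o(n)$.

Finally, $\mathbb E\log\Lambda(s'_j,a_j)\ge I-\delta$ and $\sum_j(1-1/\kappa_j)\ge|V|+|W|/2-n/K$. Choose $K$ so that the terms $O_\delta(n/K)$ total at most $\delta n$. □

**Theorem 1.** *Fix $\varepsilon>0$, and let $\sigma\to0$ and $n\to\infty$ in the model of Section 1.*

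1. *If $n\le(1-\varepsilon)n_*$, a sample from the posterior has accuracy $1-o(1)$.*
2. *If $n\ge(1+\varepsilon)n_*$, with no upper bound on $n$, every estimator has accuracy $o(1)$.*
3. *If $n=O(\sigma^{-d})$, then $H(\tau\mid Y,r)=n\max\{h_n-I,0\}+o(n)$.*

*Proof.* Suppose first that $n=O(\sigma^{-d})$. Combine (7) with Lemmas 3, 6 and 7. For every $\delta\in(0,I)$ there is a $K$ such that, eventually,

$$\max\{0,\ n(h_n-I)-\log n\}\le H(\tau\mid D)\le(h_n-I)\,\mathbb E|V|-\frac I2\,\mathbb E|W|+3\delta n. \tag{8}$$

Since $\delta$ is arbitrary, Statement 3 follows.

Statement 1: By Lemma 2, $h_n\le I-\delta_0$. Then (8) bounds the expected number of errors of $\tau'$ by $3\delta n/\min\{\delta_0,I/2\}$. Hence this number is $o(n)$.

Statement 2: By Lemma 2, $h_n\ge I+\delta_0$. Then (8) gives $\delta_0\,\mathbb E(n-|V|)\le3\delta n+\log n$. So $\tau$ and $\tau'$ agree in $o(n)$ positions on average. Put $p_{tj}=\mathbb P(\tau(t)=j\mid D)$. Given $D$, any estimator is correct at $t$ with probability at most

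$$\max_jp_{tj}\le\Big(\sum_jp_{tj}^2\Big)^{1/2}=\mathbb P(\tau'(t)=\tau(t)\mid D)^{1/2}.$$

By Jensen's inequality its accuracy is $o(1)$, even if it is told $\tau(0)$.

For arbitrary $n\ge m:=\lceil(1+\varepsilon)n_*\rceil$, take an instance with $m$ items and $\tau(0)$ known. Insert $n-m$ freshly sampled items after position 0, which we can do because we know which pair to split. Then relabel the items and rotate the positions uniformly at random. The result is an instance with $n$ items, independent of the rotation. An estimator for it has the same accuracy on the original $m$ positions as on all positions. That accuracy is therefore $o(1)$. □

## 5 Lower Bound for Estimators of Small Radius

The first links to be decided are the most ambiguous, since no item has yet been used up. A short stretch of the reference must therefore supply about $\eta_n$ per position, rather than $h_n$.

**Theorem 2.** *In the model of Section 1, for every $\varepsilon>0$ there is $c_0>0$ with the following property. If $\sigma\to0$ and $n\ge(1+\varepsilon)n_{\rm loc}$, every estimator of radius $L=o(n)$ has accuracy at most $1-c_0+o(1)$.*

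*Proof.* By Theorem 1 we may assume $n\le2n_*$. We may also assume that the estimator is deterministic. Choose a constant $\theta>0$ such that $\ell=\lfloor\theta n\rfloor$ satisfies $n-\ell\ge(1+\varepsilon/2)n_{\rm loc}$. By Lemma 2, $\eta_{n-\ell}\ge I+\delta_0$.

Let the accuracy be $1-c$ with $c\le1/2$. Some interval $J$ of $\ell$ positions contains at most $c\ell$ errors on average. Let $J^+$ be $J$ extended by $L$ positions on each side.

Given $Y$ and $\tau_J$, we know $\ell-1$ links. The other links match $\alpha_j$ with $b_j$ for $j$ in a set of $n-\ell+1$ indices that is independent of $X$. Describing them by the matching law gives $H(\tau\mid Y,\tau_J)\le H_{n-\ell+1}$. By Lemma 3,

$$H(\tau_J\mid Y,r_{J^+})\ge H_n-H_{n-\ell+1}-(\ell+2L)I\ge\delta_0\theta n-o(n).$$

On the other hand, $Y$ and $r_{J^+}$ determine $\hat\tau$ on $J$. To describe $\tau_J$, give its first value, the set of errors, and the rank $R_{\tau(t)}$ at each later error $t$. This rank identifies $\tau(t)$ once $\tau(t-1)$ is known, because $\beta_{\tau(t-1)}=b_{\tau(t)}$. By (2), the cost is at most $\log n+nH_{\rm bin}(c)+O(n\sqrt c)$. Comparing the two bounds shows that $c\ge c_0-o(1)$ for a constant $c_0>0$. □

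## 6 Algorithm for Reference-Guided Ordering

Let $n\le(1-\varepsilon)n_{\rm loc}$. By Lemma 2 there are constants $\theta,\delta>0$ such that $N=\lceil(1+\theta)n\rceil$ eventually satisfies

$$\frac Nn\,\eta_N\le I-4\delta. \tag{9}$$

Choose $\Lambda$ as in (3), and put $L=\lceil(2/\delta)\log n\rceil$.

The algorithm scores fragments of length $2L+1$ against the reference and keeps the middle item of the best one. Its link weights are marginals of the matching law, averaged over a varying number of dummy pairs. The averaging turns the bound (9), which concerns an expectation, into one that holds with high probability.

---

**Algorithm 1** Local-Assign

1. Sample dummy pairs $(\alpha_j,b_j)$ from $q$, for $n<j\le N$.
2. For each $m$ with $n<m\le N$, consider the matching law between $\alpha_1,\ldots,\alpha_m$ and $\beta_1,\ldots,\beta_n,b_{n+1},\ldots,b_m$. For $i,k\in[n]$, let $P_{ik}$ be the probability that $\beta_i$ is matched to $\alpha_k$, averaged over $m$.
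3. List all sequences $w=(w_{-L},\ldots,w_L)$ of distinct items with $\prod_{-L<l\le L}P_{w_{l-1}w_l}\ge e^{-2LI}$.
4. For each position $t$:

   (a) Find a listed $w$ that maximizes $S_t(w)=\prod_{-L<l\le L}P_{w_{l-1}w_l}\,\Lambda(r_{t+l},a_{w_l})$.

   (b) Set $\hat\tau(t)\leftarrow w_0$, or any item if the list is empty.

---

In Step 2 the algorithm computes estimates lying between $(1-1/n)P_{ik}$ and $P_{ik}$, with total failure probability $o(1)$. It stops with an arbitrary output if a row of estimates sums to more than 1. The estimates change each product in Steps 3 and 4 by a factor $1-o(1)$.

**Theorem 3.** *Local-Assign has radius $O(\log n)$. For fixed laws and fixed $\varepsilon$, it uses $n^{O(1)}$ arithmetic operations, evaluations of $q$, and samples from $q$.*

*Proof.* Each marginal is a matrix entry times a ratio of two permanents, so Step 2 takes polynomial time by [7]. Since row sums are at most 1, at most $ne^{2LI}=n^{O(1)}$ sequences of any given length have product at least $e^{-2LI}$. Every prefix of a listed sequence has this property. Hence depth-first search performs Step 3 in polynomial time, and Step 4 scans the list $n$ times. □

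Let $\bar M$ be the average of $M^{[m]}$ over $n<m\le N$, restricted to $[n]\times[n]$. Then $P_{ik}=\bar M_{\pi(i)k}$. The matrix $\bar M$ depends only on $X$ and the dummies, and its row and column sums are at most 1.

**Lemma 8.** *With probability $1-o(1)$, we have $\frac1n\sum_{j\le n}(-\log\bar M_{jj})\le I-3\delta$.*

*Proof.* Put $u_m=F([m])-F([m-1])$ and $\bar u_m=\frac1m\sum_{j\le m}(-\log M^{[m]}_{jj})$. Condition on the unordered set of the first $m$ pairs $(\alpha_j,b_j)$ and on all later pairs. By (1) and exchangeability, $u_m$ has conditional mean $\bar u_m$. The same conditioning determines $u_{m'}-\bar u_{m'}$ for every $m'>m$. So the differences $u_m-\bar u_m$ are orthogonal.

By Lemma 1(1), $\sum_{n<m\le N}\bar u_m$ is therefore within $O(\sqrt n)$ of $F([N])-F([n])$ in $L^2$. The latter is within $O(\sqrt n)$ of its mean, which is at most $(N-n)\eta_N$. Thus the average of the $\bar u_m$ is at most $\eta_N+o(1)$ with probability $1-o(1)$.

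By convexity of $-\log$, the quantity in the lemma is at most $N/n$ times this average. Now use (9). □

By rotational symmetry it suffices to analyze position $t=0$. Write $j_l=\tau(l)$ and $g_j=\log\big(\bar M_{jj}\Lambda(s_j,a_j)\big)$. The true fragment has score $S^*=\exp\sum_{-L<l\le L}g_{j_l}$. Let $\mathcal G$ consist of $X$, the dummies, and $j_{-L},\ldots,j_{L+1}$.

**Lemma 9.** *The following properties depend only on $\mathcal G$ and hold with probability $1-o(1)$.*

*(P$_1$) Every interval $J\subseteq(-L,L]$ satisfies $\sum_{l\in J}g_{j_l}\ge\delta|J|-0.1\log n$. Also $\prod_{-L<l\le L}\bar M_{j_lj_l}\ge2e^{-2LI}$.*

*(P$_2$) $P_{j_lj_{l'}}\le n^{-0.9}$ whenever $|l|,|l'|\le L$ and $l'\ne l+1$.*

*(P$_3$) $\prod_{l\in J}\Lambda(r_l,a_{j_{l+f}})\le n^{0.1}$ for every $f\ne0$ and every interval $J$ with $J,\,J+f\subseteq[-L,L]$.*

*(P$_4$) $\sum_{k\le n}\Lambda(v,a_k)\le(1+o(1))n$ for every $v\in\Sigma$.*

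*Proof.* P$_1$: By Lemma 8 and (3), with probability $1-o(1)$ the average of $g_j$ is at least $\delta$ and the average of $-\log\bar M_{jj}$ is at most $I-3\delta$. Both variables have bounded second moments by Lemma 1(1). Given $X$ and the dummies, the $j_l$ are within total variation distance $O(L^2/n)$ of independent uniform indices. By Kolmogorov's maximal inequality, all partial sums of both variables stay within $0.05\log n$ of their conditional means, except with probability $O(L/\log^2n)+o(1)$. Both claims follow.

P$_2$: Here $P_{j_lj_{l'}}=\bar M_{j_{l+1}j_{l'}}$ is a uniform off-diagonal entry, so its mean is at most $1/(n-1)$. Apply Markov's inequality to each of the $O(L^2)$ choices.

P$_3$: The triples $X_{j_l}$ are independent. Suppose that $f>0$, and let $l$ be the least element of $J$. Then $a_{j_l}$ does not occur in the product, so $r_l=s_{j_l}$ is independent of every other variable in it. By (3), averaging over $r_l$ removes its factor. Repeating this shows that the product has mean 1. For $f<0$, start from the greatest element. Apply Markov's inequality to each of the $O(L^3)$ choices.

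P$_4$: This follows from (3) and the convergence of the empirical law of the labels. □

**Theorem 4.** *In the model of Section 1, if $\sigma\to0$, $n\to\infty$ and $n\le(1-\varepsilon)n_{\rm loc}$, then Local-Assign has accuracy $1-o(1)$.*

*Proof.* Condition on $\mathcal G$ and assume P$_1$–P$_4$. By P$_1$, the true fragment is listed. We will show that

$$\mathbb E\Big[\sum_{w:\,w_0\ne j_0}S_0(w)\ \Big|\ \mathcal G\Big]=o(S^*), \tag{10}$$

where $w$ ranges over sequences of distinct items. Markov's inequality then shows that, with probability $1-o(1)$, every such $w$ scores less than $S^*/2$. In that event $\hat\tau(0)=j_0$.

Let $T=\{j_{-L},\ldots,j_L\}$ and $n'=n-4L-1$. Given $\mathcal G$, the permutation $\pi$ is uniform among the $n$-cycles containing a fixed path of $2L+1$ arcs. So any $u\le2L$ distinct items outside $T$ have prescribed successors with probability at most $(n')^{-u}$. The column sums of $\bar M$ are at most 1. Hence we obtain an upper bound on $\mathbb E[S_0(w)\mid\mathcal G]$ by replacing $P_{ik}$ with $1/n'$ whenever $i\notin T$. After this replacement we drop the requirement that the items be distinct.

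A *piece* of $w$ is a maximal interval $[l_1,l_2]$ on which $w_l=j_{l+f}\in T$ for a fixed offset $f$. It is *aligned* if $f=0$. The *pattern* of $w$ is the list of its pieces and their offsets. There are at most $(4L+1)^{3k}$ patterns with $k$ pieces.

Fix such a pattern, let $B=\max\Lambda\ge1$, and sum over the values $w_l\notin T$. The sum factorizes, with the following contributions.

1. The choice of $w_{-L}$ contributes at most $n$ if it lies outside $T$. If it begins a piece, it contributes $1\le n\cdot Bn^{-0.9}$.
2. Any other entry into a piece contributes at most $Bn^{-0.9}$, by P$_2$ and $1/n'\le n^{-0.9}$.
3. A step from a piece to the outside of $T$ contributes at most $B$, by the bound on row sums.
4. A step between two items outside $T$ contributes at most $1+o(1)$, by P$_4$. Together these steps contribute $n^{o(1)}$.
5. The steps within a piece that is not aligned contribute at most $n^{0.1}$, by P$_3$.
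6. The steps within an aligned piece contribute $\exp\sum_{l_1<l\le l_2}g_{j_l}$.

Remove from $(-L,L]$ the intervals $(l_1,l_2]$ of the aligned pieces. At most $k+1$ intervals remain; let $U$ be their total length. By P$_1$, the contributions in item 6 multiply to at most $S^*n^{0.1(k+1)}e^{-\delta U}$. So the pattern contributes at most

$$S^*\,n^{1.1+o(1)}\,\big(B^2n^{-0.7}\big)^k\,e^{-\delta U}.$$

*Case 1: $k\ge2$.* Summing over all these patterns gives at most $S^*n^{-0.3+o(1)}$.

*Case 2: $k\le1$.* Since $w_0\ne j_0$, no aligned piece contains 0. Hence $U\ge L$ and $e^{-\delta U}\le n^{-2}$. These patterns contribute at most $S^*n^{-0.9+o(1)}$.

This proves (10). □
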